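# One Large Singular Value Is Not Enough: A Sharp Spectral Criterion for Lazy Training of Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spectral lazy regime* has been proposed as a cause of loss of generalization: with one large singular value per weight matrix, a network follows its linearization on bounded intervals of rescaled time. We determine when laziness lasts for the whole of training. We study gradient flow on the squared loss for wide two-layer mean-field networks with analytic ReLU-like activations, a fixed generic dataset, and Gaussian weights with a prescribed spectrum. Let $s_1\ge 1$ and $s_2$ be the top two singular values of the first layer, let $\rho=\max(1,s_2)$, and let the output layer have norm $A\ge\rho$, with $A\to\infty$. We prove that the tangent features stay frozen if and only if $A\rho^2/s_1\to\infty$. Thus the spectral norm of the first layer works *against* laziness. We also construct XOR tasks, with a designed training set, on which increasing only $s_1$ takes the average early-stopped test error from nearly 1 to nearly 0.

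## 1 Introduction

Networks trained on a long sequence of tasks can go on fitting their training sets while generalizing worse and worse. Anonymous (2026) attribute this to the growth of spectral norms. They prove that if each weight matrix has a singular value $\eta\gg1$, then gradient flow stays close to its linearization on every bounded interval of rescaled time. Earlier theory obtained laziness by scaling the whole model (Chizat et al., 2019), so the new element is that one singular value per layer suffices.

To explain generalization, such a result must cover the period in which the labels are fitted. We show that, for wide two-layer networks, it cannot be extended that far, and we find the condition that replaces it.

The obstruction is saturation. A spike of size $\eta$ in the first layer leaves only a fraction $1/\eta$ of the neurons near the bend of the activation. The others implement two linear maps, one on each side of a hyperplane. The unsaturated neurons must fit everything else. Their output weights have size $\eta$, which exactly offsets their scarcity, so they must move as far as they would in a network without spikes.

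Our contributions are as follows.

- For wide two-layer networks with Gaussian weights, generic data and a large output layer, we give a necessary and sufficient condition on the spectrum for the tangent features to stay frozen at all times (Theorem 1).
- In this setting, one spike of size $\eta$ per layer is not enough, while a second spike in the first layer is. Training can also fail to be lazy when *every* singular value diverges.
- We construct tasks on which a network interpolates without generalizing, but generalizes with early stopping once its top singular value is increased (Theorem 2).

Appendix A discusses related work and the techniques we borrow.

## 2 A Spectral Criterion for Laziness

### 2.1 Setup and Notation

**Network Formulation.** We use the mean-field normalization, which makes norms comparable across widths, and we center the network at initialization:

$$f(W;x)=\frac1n\sum_{j=1}^n a_j\,\sigma(w_j\cdot x),\qquad h(W;x)=f(W;x)-f(W_0;x).$$

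The inputs $x_1,\dots,x_N\in\mathbb R^d$, with $d\ge2$, and the labels $y\in\mathbb R^N$ are fixed. The examples have weights $\pi_m>0$ summing to one. We give $\mathbb R^N$ the inner product $(q,q')=\sum_m\pi_mq_mq'_m$ and norm $|q|$. For a quantity $F$ attached to each neuron, we write $\langle F\rangle=\frac1n\sum_jF_j$ and $\|F\|^2=\langle|F|^2\rangle$.

**Initialization with a Prescribed Spectrum.** Fix an orthonormal basis $v_1,\dots,v_d$. Given $s_1\ge\dots\ge s_d\ge0$ with $s_1\geq 1$, set

$$w_j(0)=\sum_{i=1}^d s_i\,g_{ji}\,v_i,\qquad a_j(0)=A\,b_j,\tag{1}$$

where the $g_{ji}$ and $b_j$ are independent standard Gaussians. After division by $\sqrt n$, the first layer has singular values $(1+o(1))s_i$ and the output layer has norm $(1+o(1))A$. The single-spike initialization of Anonymous (2026), with random singular vectors on the hidden layer, corresponds to $s_1=A=\eta$ and $s_2=O(1)$. Define

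$$\rho=\max(1,s_2),\qquad p=\frac{\rho}{s_1},\qquad \Gamma=\frac{A\rho^2}{s_1}.\tag{2}$$

**Assumption 1** (Activation). The function $\sigma$ is real analytic. For $z\neq0$, the difference $\sigma(z)-z_+$ and its first two derivatives are at most $Ce^{-|z|/C}$ in absolute value. This includes GELU, swish and softplus.

**Assumption 2** (Generic orientation). The numbers $\nu_m=v_1\cdot x_m$ are nonzero with distinct absolute values, and the ratios $(v_2\cdot x_m)/\nu_m$ are distinct.

For nonzero, pairwise non-parallel inputs, Assumption 2 holds for almost every basis.

Call a function *two-piece linear* if it is linear on each of $\{v_1\cdot x>0\}$ and $\{v_1\cdot x<0\}$. Restricted to the training inputs, these functions form a subspace $\mathcal S\subseteq\mathbb R^N$ of dimension at most $2d$. Let $Q$ be the orthogonal projection onto $\mathcal S$, and let $P=I-Q$. When $N>2d$, almost every label vector lies outside $\mathcal S$.

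**Gradient Flow and Feature Drift.** Let $e=y-h$ be the residual and $J_t$ the Jacobian of the training outputs. Gradient flow on $\frac12|e|^2$, with the norm $\|\cdot\|$ on parameters, is $\dot W=J_t^\top e$:

$$\dot w_j=a_j\sum_m\pi_me_m\sigma'(w_j\cdot x_m)x_m,\qquad \dot a_j=\sum_m\pi_me_m\sigma(w_j\cdot x_m).\tag{3}$$

We write $\bar h_t$ for the output of the linearized model trained in the same way. The *feature drift* $\mathcal D$ is the smallest element of $[0,\infty]$ such that

$$\|(J_t-J_0)^\top q\|\le \mathcal D\,\|J_0^\top q\|\qquad\text{for all }t\ge0,\ q\in\mathbb R^N.$$

For a well-conditioned kernel, this is equivalent to the usual relative change of the Jacobian. With a spike, it prevents a few large eigenvalues from hiding changes in the other directions. We abbreviate "with probability tending to one" to w.h.p.

### 2.2 The Sharp Threshold

**Theorem 1** (Spectral criterion). *Suppose Assumptions 1 and 2 hold and $y\notin\mathcal S$. Consider any sequence of initializations (1) with $A\ge\rho$, $A\to\infty$ and $np\to\infty$.*

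*(a) If $\Gamma\to\infty$, then w.h.p. the training loss converges to zero. Moreover,*

$$\mathcal D=O_P(\Gamma^{-1/3}),\qquad \sup_{t\ge0}|h_t-\bar h_t|=O_P(\Gamma^{-1/3}).$$

*(b) If $\Gamma$ is bounded, there is $c>0$ such that $\mathcal D\ge c$ w.h.p. This drift occurs in the direction $q=Py$.*

*Hence $\mathcal D\to0$ in probability if and only if $\Gamma\to\infty$.*

To read the criterion, write $\Gamma=p\cdot A\cdot\rho$. A fraction of order $p$ of the neurons is unsaturated. Each has output weight of order $A$, and its gates change once it moves a distance of order $\rho$. So $\Gamma$ measures how much these neurons can fit before their features change. The width condition $np\to\infty$ says that there are many of them.

| Initialization | $s_1$ | $s_2$ | $s_3,\dots,s_d$ | $A$ | $\Gamma$ | $\mathcal D\to0$ |
|---|---|---|---|---|---|---|
| All weights scaled | $\eta$ | $\eta$ | $\eta$ | $\eta$ | $\eta^2$ | yes |
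| Output layer scaled | $1$ | $1$ | $1$ | $\eta$ | $\eta$ | yes |
| One spike per layer | $\eta$ | $1$ | $1$ | $\eta$ | $1$ | **no** |
| Two first-layer spikes | $\eta$ | $\eta$ | $1$ | $\eta$ | $\eta^2$ | yes |
| All scaled, plus a spike | $\eta^3$ | $\eta$ | $\eta$ | $\eta$ | $1$ | **no** |

Table 1: Consequences of Theorem 1 as $\eta\to\infty$.

When both layers have the same spectral norm, $\Gamma=\rho^2$. The spectral norm then cancels from the criterion, and the second singular value alone decides laziness.

This is consistent with the theorem of Anonymous (2026). Their time interval corresponds to $t=O(\eta^{-2})$ in (3). For a single spike, Lemma 5 below gives $|Ph_t|=O(1/\eta)$ on that interval, so the network has not yet begun to fit the labels outside $\mathcal S$.

## 3 Can a Larger Spectral Norm Improve Generalization?

Theorem 1(b) concerns tangent features. We now give an example in which the same threshold decides the test error.

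**Tasks.** Let $k\ge16$ be a power of two and let $d=k+1$. Let $\mathcal A\subset\{\pm1\}^k$ consist of the rows of a $k\times k$ Hadamard matrix and their negatives. There is one task for each pair of bits $\{i,l\}$, and all tasks share the same $4k$ training inputs. Each $\xi\in\mathcal A$ gives two examples:

- an *XOR example* $(1,\xi)$, with label $\xi_i\xi_l$ and weight $(1-\delta)/(2k)$;
- a *hint* $(2,\xi)$, with label $(\xi_i+\xi_l)/2$ and weight $\delta/(2k)$.

The test error is $\mathrm{err}(t)=\mathbb E\,(h_t(1,\xi)-\xi_i\xi_l)^2$, where $\xi$ is uniform on the whole cube. The *XOR training error* is the same average over $\mathcal A$. The zero predictor has error 1.

**Network.** We use softplus, with $A=\eta$ and $s_2=\dots=s_d=\theta$. The direction $v_1$ is the first coordinate axis, which is the direction of the input mean. The initialization does not depend on the task.

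**Theorem 2** (A spike restores generalization). *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For every $k$ as above there are $\theta\in(0,1]$ and $T<\infty$ such that, as $\eta\to\infty$ and $n/\eta\to\infty$, the following hold w.h.p.*

*(a) If $1\le s_1=o(\eta)$, the training loss converges to zero on every task, but the average of $\inf_t\mathrm{err}(t)$ over tasks is at least $1-12/k$.*

*(b) If $s_1=\eta$, then on every task the XOR training error reaches $\varepsilon$ by time $T/\eta$. At the first such time, $\mathrm{err}(t)\le2\varepsilon$.*

The error bound in (a) also holds for every predictor in the span of the training sections $K(\cdot,x_m)$ of a task-independent kernel $K$. In particular, it holds for the linearization of the network in (b). That network therefore has arbitrarily large spectral norms in both layers, yet it learns tasks that no such kernel method can learn from the same data.

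## 4 Conclusion

For the networks studied here, laziness throughout training is governed by $A\rho^2/s_1$. A large output layer promotes laziness, while an isolated spike in the first layer opposes it. This suggests tracking the second singular value alongside the first when diagnosing loss of generalization.

Our results are limited to two layers, Gaussian weights, the squared loss and widths $n\gg s_1/\rho$. Theorem 2 uses a designed training set and early stopping. We do not treat deeper networks or spectra produced by earlier tasks, and our results do not conflict with the observed benefits of constraining all layers together.

# Appendices

## A Other Works

**Thresholds for lazy training.** Chizat et al. (2019) prove laziness for all time when a fixed model with a nondegenerate kernel is scaled up. Boix-Adserà & Littwin (2023) give tight worst-case bounds on how long linearization remains valid. Closest to Theorem 1 is the phase diagram of Luo et al. (2021) for isotropic Gaussian weights. When the output layer is the larger one, their threshold is the product of the layer scales, which matches our case $s_1=s_2\geq1$. Kunin et al. (2024) study imbalance between layers. Our criterion adds the dependence on the spectrum within a layer.

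**Structured spectra.** Liu et al. (2024) find that low-rank initialization tends to give richer learning, with theory for linear networks. Tu et al. (2024) show that lazy and active modes can coexist in linear networks. Cui et al. (2024) and Cranston et al. (2026) analyze spiked first layers that are held fixed. Kastner et al. (2026) link anisotropic weights to loss of plasticity. A two-piece linear obstruction appears in Holzmüller & Steinwart (2022), where the kinks of a ReLU network fail to reach the data.

**Techniques.** The proof of Theorem 1(a) adapts the hyperplane and gate-counting arguments of Du et al. (2019) and the path-length argument of Oymak & Soltanolkotabi (2019). A gap between networks and kernels on XOR is due to Wei et al. (2019). Adding a weak linear signal to a parity follows Malach et al. (2021), and the dimension count goes back to Warmuth & Vishwanathan (2005). The new content of Theorem 2 is that increasing a spectral norm carries the network across this gap.

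## B Proof of Theorem 1

### B.1 Conventions

Constants $c,C>0$ may depend on the data, the basis, $\sigma$ and any fixed time horizon. They do not depend on $n$, $A$ or the $s_i$ unless stated otherwise. We suppress the neuron index.

**Rescaling.** Set

$$\omega=w/\rho,\quad \beta=a/A,\quad \tau=At/\rho,\quad \mu=(\rho/A)^2\le1,\quad \sigma_\rho(z)=\sigma(\rho z)/\rho.$$

Initially $\beta=b$ and $\omega=\omega^0=uv_1+\sum_{i\ge2}\theta_ig_iv_i$, where $u=g_1/p$ and $\theta_i=s_i/\rho\le1$. Write $g_\perp=(g_2,\dots,g_d)$ and $M=1+|b|+|g_\perp|$. Uniformly in $\rho\ge1$,

$$|\sigma_\rho(z)-z_+|+|\sigma_\rho'(z)-\mathbf 1\{z>0\}|\le Ce^{-c|z|},\qquad |z\sigma_\rho''(z)|\le C.\tag{4}$$

**Functionals.** Let $\mathcal X$ be a fixed finite set of inputs that contains the training inputs and avoids the hyperplane $v_1\cdot x=0$. A *functional* $\ell$ is a linear combination of evaluations at points of $\mathcal X$, and $|\ell|$ is a fixed norm of its coefficients. We identify $q\in\mathbb R^N$ with $F\mapsto\sum_m\pi_mq_mF(x_m)$. A functional is *balanced* if it annihilates all two-piece linear functions. Thus $q$ is balanced exactly when $q\in\mathcal S^\perp$.

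Let $\phi_\ell(\omega)$ be the result of applying $\ell$ to $x\mapsto\sigma_\rho(\omega\cdot x)$. For each neuron define

$$G\ell=\big(\beta\nabla\phi_\ell(\omega),\ \sqrt\mu\,\phi_\ell(\omega)\big).$$

Then $J^\top q=A\,Gq$, so the drift can be computed from $G$. With primes denoting derivatives in $\tau$, the flow (3) gives

$$\omega'=\beta\nabla\phi_e(\omega),\qquad \beta'=\mu\phi_e(\omega),\tag{5}$$

$$\ell h=\frac\Gamma p\big\langle\beta\phi_\ell(\omega)-b\phi_\ell(\omega^0)\big\rangle,\qquad(\ell h)'=\frac\Gamma p\langle G\ell\cdot Ge\rangle.\tag{6}$$

In particular,

$$|e|\le|y|,\qquad\frac\Gamma p\int_0^\infty\|Ge\|^2\,d\tau\le\frac{|y|^2}2.\tag{7}$$

This energy bound also rules out blow-up in finite time.

**Averages.** The density of $u$ is at most $p$ everywhere and at least $cp$ on $[-2,2]$. If a function $F$ of a neuron's initialization has $\mathbb EF^2\le Cp$, then Chebyshev's inequality and $np\to\infty$ give

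$$\langle F\rangle=\mathbb EF+o_P(p).\tag{8}$$

An *envelope* is a function $\mathcal E=Ce^{CM-c|u|}$. Both $\mathbb E\mathcal E$ and $\mathbb E\mathcal E^2$ are $O(p)$, so $\langle\mathcal E\rangle\le C'p$ w.h.p. An envelope times a polynomial in $M$ and $|u|$ is bounded by another envelope.

### B.2 Sizes of the tangent features

Let $\mathcal W$ be the event $\{|u|\le1,\ |g_\perp|\le1\}$.

**Lemma 3** (Nondegeneracy). *Under Assumption 2,*

$$\mathbb E\big[\mathbf 1_{\mathcal W}|\nabla\phi_q(\omega^0)|^2\big]\ge cp|q|^2\quad\text{for all }q\in\mathbb R^N.$$

*Consequently, for some $\kappa>0$, w.h.p. $\|G_0q\|\ge\kappa\sqrt p\,|q|$ for all $q$. The same conclusions hold without Assumption 2 if the inputs are nonzero and pairwise non-parallel and $s_2,\dots,s_d$ are fixed in $(0,1]$. The constants then depend on these values.*

*Proof.* The expectation is at least $cp\int_{\mathcal W}|\nabla\phi_q(\omega^0)|^2\,du\,dg_\perp$. Put $\sigma_\infty(z)=z_+$. The parameters range over the compact set

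$$\{(\rho,\theta_2,\dots,\theta_d)\in[1,\infty]\times[0,1]^{d-1}:\ \rho=1\text{ or }\theta_2=1\}.$$

Since $\omega^0\cdot x_m\neq0$ almost everywhere, dominated convergence shows that the integral is continuous in these parameters and in $q$. It suffices to show that it vanishes only when $q=0$.

Suppose it vanishes with $\rho<\infty$. Setting $g_\perp=0$ gives $\sum_m\pi_mq_m\nu_m\sigma'(\rho u\nu_m)=0$ for $|u|\le1$. Hence $\sigma^{(r)}(0)\sum_m\pi_mq_m\nu_m^r=0$ for every $r\ge1$. Since $\sigma$ is analytic and not a polynomial, the sum vanishes for infinitely many $r$. If $q\neq0$, the term with the largest $|\nu_m|$ among those with $q_m\neq0$ eventually dominates, a contradiction.

Suppose it vanishes with $\rho=\infty$, so that $\theta_2=1$. The hyperplanes $\{\omega^0\cdot x_m=0\}$ in $(u,g_\perp)$-space pass through the origin and are distinct by Assumption 2. Across a generic point of the $m$-th one, $\nabla\phi_q$ jumps by $\pi_mq_mx_m$. So $q=0$.

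In the alternative setting the parameters are fixed and $\rho=1$. If the integral vanishes, analyticity gives $\nabla\phi_q\equiv0$ on $\mathbb R^d$. Replace $\omega$ by $\lambda\omega$, let $\lambda\to\infty$, and apply the jump argument.

Finally, apply (8) to the entries of the quadratic form $q\mapsto b^2\mathbf 1_{\mathcal W}|\nabla\phi_q(\omega^0)|^2$. □

**Lemma 4** (Cancellation). *Let $c_1=\min_{x\in\mathcal X}|v_1\cdot x|/(2|x|)$. For every $C_1$ there is an envelope $\mathcal E$ such that, whenever*

$$|\omega-uv_1|\le C_1M+c_1|u|,\tag{9}$$

*every balanced $\ell$ satisfies $|\phi_\ell(\omega)|+|\nabla\phi_\ell(\omega)|\le\mathcal E|\ell|$. In particular, w.h.p. $\|G_0\ell\|\le C\sqrt p\,|\ell|$ for all balanced $\ell$.*

*Proof.* Take $C_2$ large. If $|u|\le C_2M$, the left side is at most $CM|\ell|$, which an envelope dominates on this region. If $|u|>C_2M$, then for every $x\in\mathcal X$ the number $\omega\cdot x$ has the sign of $u\,v_1\cdot x$ and absolute value at least $c|u|$. Both $(\omega\cdot x)_+$ and $\mathbf 1\{\omega\cdot x>0\}x$ then agree on $\mathcal X$ with two-piece linear functions, so $\ell$ annihilates them. By (4), the remainder is at most $Ce^{-c|u|}|\ell|$. The last claim follows because $\omega^0$ satisfies (9) with $C_1=1$. □

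### B.3 Laziness for large $\Gamma$

**Weight motion.** Work on the event of Lemma 3. Consider the maximal initial interval on which $\|(G-G_0)q\|\le\frac12\|G_0q\|$ for all $q$. There,

$$|e|'=-\frac\Gamma p\frac{\|Ge\|^2}{|e|}\le-\frac{\kappa\Gamma}{2\sqrt p}\|Ge\|\le-\frac{\kappa^2\Gamma}4|e|.$$

Since $(\omega',\beta'/\sqrt\mu)=Ge$ and $\mu\le1$, integration gives

$$\int|e|\le\frac C\Gamma,\qquad\int\|Ge\|\le\frac{C\sqrt p}\Gamma,\qquad\|\omega-\omega^0\|+\|\beta-b\|\le\frac{C\sqrt p}\Gamma.\tag{10}$$

**Gate changes.** By (4), $|\sigma'_\rho(z+\Delta)-\sigma'_\rho(z)|\le C\min(1,|\Delta|/|z|)$. Fix $x\in\mathcal X$ and put $z=\omega^0\cdot x$. Splitting the neurons according to whether $|z|\le\Gamma^{-2/3}|b|$ gives

$$\big\langle b^2|\sigma'_\rho(\omega\cdot x)-\sigma'_\rho(z)|^2\big\rangle\le C\big\langle b^2\mathbf 1\{|z|\le\Gamma^{-2/3}|b|\}\big\rangle+C\Gamma^{4/3}\|\omega-\omega^0\|^2.$$

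Given $b$ and $g_\perp$, the density of $z$ is at most $Cp$. So the first term is $O_P(p\Gamma^{-2/3})$ by Markov's inequality. The second is $O(p\Gamma^{-2/3})$ by (10).

The remaining parts of $(G-G_0)\ell$ are $(\beta-b)\nabla\phi_\ell(\omega)$ and $\sqrt\mu(\phi_\ell(\omega)-\phi_\ell(\omega^0))$, which (10) bounds directly. Thus, for every functional $\ell$,

$$\|(G-G_0)\ell\|\le\Lambda\sqrt p\,|\ell|,\tag{11}$$

where $\Lambda=O_P(\Gamma^{-1/3})$ depends only on the initialization. By Lemma 3 and continuity, w.h.p. the maximal interval is $[0,\infty)$. Then $e\to0$ and $\mathcal D\le C\Lambda\le\frac12$.

**Linearization comparison.** Let $\Delta=\bar h-h$ on the training inputs. Then

$$\begin{aligned}\frac p{2\Gamma}(|\Delta|^2)'&=-\|G_0\Delta\|^2-\big[\langle G\Delta\cdot Ge\rangle-\langle G_0\Delta\cdot G_0e\rangle\big]\\&\le-\|G_0\Delta\|^2+3\mathcal D\|G_0\Delta\|\|G_0e\|\le\tfrac94\mathcal D^2\|G_0e\|^2\le9\mathcal D^2\|Ge\|^2.\end{aligned}$$

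By (7), $|\Delta|\le3\mathcal D|y|$ at all times. This proves Theorem 1(a).

### B.4 Separation of time scales

**Lemma 5** (Fast and slow residuals). *Suppose all $\nu_m\neq0$, $p\to0$, $np\to\infty$ and $A\rho\to\infty$. There is $c_0>0$ such that, for every fixed $T$ with $\mu T^2\le c_0$, the following hold w.h.p. for all $\tau\le T$.*

*(i) Every neuron satisfies (9) and $|\beta-b|\le C\mu(M+|u|)$.*

*(ii) $|Ph|\le C\Gamma\tau$.*

*(iii) $|Qe|\le C(e^{-cA\rho\tau}+\sqrt p)$.*

*Since $e-Py=Qe-Ph$, it follows that*

$$\int_0^\tau|e-Py|\le C\Gamma\tau^2+o(1).\tag{12}$$

*Proof.* (i) By (7), $|\nabla\phi_e|\le C_0$ and $|\phi_e|\le C_0(1+|\omega|)$, with $C_0$ independent of $T$. Let $X$ and $Y$ be the suprema of $|\omega-\omega^0|$ and $|\beta-b|$ on $[0,T]$. Then

$$X\le C_0T(|b|+Y),\qquad Y\le C_0\mu T(M+|u|+X).$$

Substitution gives $X\le C_0TM+C_0^2c_0(M+|u|+X)$. For small $c_0$ this yields $X\le CM+c_1|u|$, and the bound on $Y$ follows.

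(ii) By (i), each neuron has $|Ge|\le C(M+|u|)$. By Lemma 4, $|Gq|$ is at most $|q|$ times an envelope for $q\in\mathcal S^\perp$. For such $q$ we obtain

$$|\langle Gq\cdot Ge\rangle|\le Cp|q|,\qquad\|Gq\|^2\le Cp|q|^2.$$

The first bound and (6) prove (ii).

(iii) Consider the two groups of neurons with $\pm g_1\in[1,2]$, $b\in[1,2]$ and $|g_\perp|\le1$. W.h.p. each contains a fixed positive fraction of all neurons. By (9) and (4), their members satisfy

$$\nabla\phi_q(\omega)=\sum_{m:\,\pm\nu_m>0}\pi_mq_mx_m+o(|q|).$$

Both sums vanish only if $q\in\mathcal S^\perp$, so together they control $|q|$ on $\mathcal S$. By (7) and $\Gamma/p=A\rho$, we have $\|\beta-b\|^2\le T|y|^2/(2A\rho)\to0$. Hence, at each time, all but a vanishing fraction of each group has $\beta\ge\frac12$. It follows that $\|Gq\|^2\ge c|q|^2$ on $\mathcal S$. Therefore

$$\tfrac12(|Qe|^2)'=-A\rho\langle GQe\cdot Ge\rangle\le-\tfrac{A\rho}2\big(\|GQe\|^2-\|GPe\|^2\big)\le-A\rho\,(c|Qe|^2-Cp).$$

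Integrating proves (iii). □

### B.5 Feature drift for bounded $\Gamma$

Now $p=\Gamma/(A\rho)\to0$, so Lemma 5 applies with $T=\min(1,\sqrt{c_0})$. Constants may depend on the bound on $\Gamma$. Let $q=Py\ne0$ and $\zeta=\nabla\phi_q(\omega^0)$.

With frozen features, a neuron would move along a line on which $\phi_q$ is nearly affine. We show that this is incompatible with $\phi_q$ being nearly even. For $K\ge1$ and $\tau_0\le T$ to be chosen, define

$$F(b)=\phi_q(\omega^0+\tau_0b\zeta)-\phi_q(\omega^0)-\tau_0b|\zeta|^2,\qquad\mathcal W'=\mathcal W\cap\{K\le\tau_0|b|\le2K\}.$$

**The defect is large.** Since $\sum_m\pi_mq_mx_m=0$, (4) gives $\phi_q(\omega)=\frac12\sum_m\pi_mq_m|\omega\cdot x_m|+O(1)$. On $\mathcal W$ we have $|\omega^0|\le2$, so $|\phi_q(\omega^0+v)-\phi_q(\omega^0-v)|\le C$ for every vector $v$. On $\mathcal W'$ it follows that

$$|F(b)|+|F(-b)|\ge2K|\zeta|^2-C.$$

The variable $b$ is symmetric and independent of $(u,g_\perp)$, and $\mathbb P(\mathcal W)\le2p$. Lemma 3 therefore gives $\mathbb E[|F|\mid\mathcal W']\ge cK-C$. Fix $K$, independently of $\tau_0$, so that this is at least 3.

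For fixed $\tau_0$, the event $\mathcal W'$ has probability of order $p$, and $F$ is bounded on it. By (8), w.h.p. a fraction of order $p$ of the neurons lies in $\mathcal W'$, and their average $|F|$ is at least 2.

**A large defect forces drift.** Put $\Delta=|\beta\nabla\phi_q(\omega)-b\zeta|$, which is at most $|(G-G_0)q|$. Then

$$|\omega'-b\zeta|\le\Delta+C|\beta||e-q|,\qquad|b\nabla\phi_q(\omega)-b\zeta|\le\Delta+C|\beta-b|.$$

We also have the identity

$$(\phi_q(\omega))'-b|\zeta|^2=\nabla\phi_q(\omega)\cdot(\omega'-b\zeta)+(b\nabla\phi_q(\omega)-b\zeta)\cdot\zeta.$$

Integrate it, and use the Lipschitz bound on $\phi_q$ to replace $\omega(\tau_0)$ by $\omega^0+\tau_0b\zeta$. This gives

$$|F|\le C\int_0^{\tau_0}\big(\Delta+|\beta||e-q|+|\beta-b|\big)\,d\tau.$$

On $\mathcal W'$, Lemma 5(i) gives $|\beta|\le CK/\tau_0$. For $\tau\le\tau_0$, (5) then gives $|\omega|\le CK$ and $|\beta-b|\le CK\tau_0$. Using (12),

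$$|F|\le C\int_0^{\tau_0}\Delta\,d\tau+CK\tau_0+o(1).$$

Fix $\tau_0$ so that $CK\tau_0\le\frac12$. At some time $\tau\le\tau_0$, the average of $\Delta$ over the neurons in $\mathcal W'$ must then exceed a positive constant. At that time $\|(G-G_0)q\|^2\ge cp$, whereas $\|G_0q\|^2\le Cp$ by Lemma 4.

This proves Theorem 1(b). The equivalence follows because a sequence with $\Gamma\not\to\infty$ has a subsequence on which $\Gamma$ is bounded. □

## C Proof of Theorem 2

### C.1 Conventions

Here $\rho=1$, and $\mathcal X$ consists of the training and test inputs. All of them satisfy $v_1\cdot x>0$, so $\mathcal S$ is the space of linear functions on the training set. The training inputs are pairwise non-parallel and span $\mathbb R^d$. Choose linear maps $\lambda_m$ with $x=\sum_m\lambda_m(x)x_m$. For each $x\in\mathcal X$, the functional

$$\ell_xF=F(x)-\sum_m\lambda_m(x)F(x_m)$$

is balanced.

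### C.2 Failure for $s_1=o(\eta)$

Fix any $\theta\in(0,1]$. We have $\Gamma=\eta/s_1\to\infty$ and $np\to\infty$. Section B.3 applies through the alternative case of Lemma 3. So the loss converges to zero, and (10) and (11) hold.

Integrate (6) for $\ell_x$, and replace both occurrences of $G$ by $G_0$. By (10), (11) and Lemma 4, the resulting error at any time is at most

$$\frac{C\Gamma}p\int_0^\infty\big(\Lambda\sqrt p\,\|Ge\|+\Lambda p\,|e|\big)\,d\tau\le C\Lambda=o_P(1).$$

After this replacement, the integral equals $\ell_xH$ for some $H$ in the span of the $4k$ training sections of the initial tangent kernel. Let $V$ be the sum of this span and the linear functions, restricted to the test inputs. By the definition of $\ell_x$, the predictor stays uniformly within $o_P(1)$ of $V$.

The space $V$ has dimension at most $5k+1$ and does not depend on the task. The targets $\xi_i\xi_l$ are orthonormal on the cube, so their squared projections onto $V$ sum to at most $5k+1$. Their average squared distance from $V$ is therefore at least

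$$1-\frac{5k+1}{\binom k2}>1-\frac{12}k.$$

This proves Theorem 2(a). The same count proves the claim about kernel methods in Section 3.

### C.3 Learning for $s_1=\eta$ and $\theta=0$

Now $p=1/\eta$, $\mu=\eta^{-2}$, $\Gamma=1$ and $\tau=\eta t$. For every fixed $T$, Lemma 5 applies once $\eta$ is large, uniformly in $\theta\in[0,1]$. Fix a task. We first show that, when $\theta=0$, the XOR training error reaches $\varepsilon/2$ by a time $\tau\le T$ independent of $\eta$.

**Reduction to two coordinates.** Write $x=(x_0,\xi)$ and $z=(\xi_i+\xi_l)/2$, so that $\xi_i\xi_l=2z^2-1$. Any three bits are independent and uniform under $\mathcal A$: odd moments vanish by symmetry, and second moments vanish by orthogonality.

Consider weights $\omega$ equal to $\alpha$ on the first coordinate, $r/2$ on bits $i$ and $l$, and zero elsewhere. Their pre-activations are $\alpha x_0+rz$. If all neurons have this form, the residual depends only on $(x_0,z)$. The gradient is then equal on bits $i$ and $l$, and vanishes on the other bits. So the form is preserved, and writing $\psi_e(\alpha,r)=\phi_e(\omega)$,

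$$(\alpha',r')=\beta\,(\partial_\alpha\psi_e,\ 2\partial_r\psi_e),\qquad(\alpha,r)(0)=(u,0).$$

Since $z$ has the same law under $\mathcal A$ and on the cube, the test error equals the XOR training error. Call this common value $R$.

**The initial potential.** Direct calculation gives $Py=y-\delta z$ and $\psi_{Py}=(1-\delta)(\Phi+\delta\chi)$, where

$$\Phi=\tfrac14[\sigma(\alpha+r)+\sigma(\alpha-r)-2\sigma(\alpha)],$$

$$\chi=\tfrac14[\sigma(2\alpha+r)-\sigma(2\alpha-r)-\sigma(\alpha+r)+\sigma(\alpha-r)].$$

For softplus,

$$\partial_r\Phi=\frac{\sinh r}{4(\cosh\alpha+\cosh r)},\qquad\partial_\alpha\Phi=\frac{\sinh\alpha}4\Big[\frac1{\cosh\alpha+\cosh r}-\frac1{\cosh\alpha+1}\Big],$$

$$\partial_\alpha\chi=\frac{\sinh r}4\Big[\frac2{\cosh2\alpha+\cosh r}-\frac1{\cosh\alpha+\cosh r}\Big].$$

Also $\partial_r\chi>0$ for $\alpha>0$, because $\sigma'$ is strictly increasing. Let $\mathcal T=\{|\alpha|\le2,\ r\ge1\}$. For an absolute constant $c_*>0$,

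$$\partial_r\Phi\ge c_*\ \text{ on }\mathcal T,\qquad\mp\partial_\alpha\Phi(\pm2,r)\ge c_*\ \text{ for }r\ge1.\tag{13}$$

Follow the field $Z=(\partial_\alpha\psi_{Py},2\partial_r\psi_{Py})$ from $(1,0)$. The coordinate $r$ increases strictly while $\alpha>0$. For $r>0$, the field points into the strip $0<\alpha<2$ on both edges:

- At $\alpha=0$, we have $\partial_\alpha\Phi=0$ and $\partial_\alpha\chi>0$.
- At $\alpha=2$ and $r\le1$, both derivatives are negative, since $2\cosh2+\cosh1<\cosh4$.
- At $\alpha=2$ and $r\ge1$, use (13) and $|\partial_\alpha\chi|\le1$, and take $\delta<c_*$.

Within the strip, $\partial_r\Phi$ is bounded below once $r$ is bounded away from zero. Hence the trajectory lies in the interior of $\mathcal T$ at some time $t_0$.

**Some neurons enter $\mathcal T$.** For small $\varepsilon_1,\tau_1>0$, select the neurons with

$$|u-1|\le\varepsilon_1,\qquad|b\tau_1-t_0|\le\varepsilon_1,\qquad|g_\perp|\le1.$$

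By Lemma 5(i), they have $\beta=b+o(1)$ on every fixed horizon. Their velocity differs from $bZ$ by at most $C(|\beta-b|+|\beta||e-Py|)$. By (12) with horizon 1, this error integrates over $[0,\tau_1]$ to at most $C(t_0+1)\tau_1+o(1)$.

The field $Z$ is globally Lipschitz and $b\tau_1\le t_0+1$. By Grönwall's inequality, we can fix $\varepsilon_1$ and $\tau_1$ so small that all selected neurons lie in $\mathcal T$ at time $\tau_1$ and have $b\ge2$. By (8), w.h.p. they form a fraction at least $c_2p$ of all neurons, where $c_2>0$ does not depend on $T$.

**These neurons force the error down.** On the XOR examples, write $e=\gamma_0+\gamma_1z+\gamma_2\xi_i\xi_l$. Since $|e|\le|y|\le1$, the hints contribute $O(\sqrt\delta)$ to the inner product of $e$ with any bounded function. Thus

$$(e,x_0)=(1-\delta)\gamma_0+O(\sqrt\delta),\qquad(e,z)=\tfrac12(1-\delta)\gamma_1+O(\sqrt\delta).$$

Both inner products are $o(1)$ on $[\tau_1,T]$, by Lemma 5(iii). For large $\eta$ we obtain $|\gamma_0|+|\gamma_1|=O(\sqrt\delta)$, and hence

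$$R=\gamma_2^2+O(\delta),\qquad\nabla\psi_e=\gamma_2\nabla\Phi+O(\sqrt\delta).\tag{14}$$

The implied constants are absolute. Choose $\delta$ to be a sufficiently small absolute multiple of $\varepsilon$. By Lemma 5, $|e(\tau_1)-Py|\le C\tau_1+o(1)$, so our choice of a small $\tau_1$ can also ensure $\gamma_2(\tau_1)>0$.

Suppose that $R>\varepsilon/2$ throughout $[\tau_1,T]$. By (14) and continuity, $\gamma_2\ge\sqrt\varepsilon/2$ there. By (13) and (14), the velocity of a selected neuron points strictly inward on the boundary of $\mathcal T$. So it stays in $\mathcal T$, where $|Ge|\ge\partial_r\psi_e\ge c_*\sqrt\varepsilon/4$. Now (7) gives

$$\frac12\ge\frac1p\int_{\tau_1}^T\|Ge\|^2\,d\tau\ge(T-\tau_1)\frac{c_2c_*^2\,\varepsilon}{16}.$$

Fix $T$ large enough to violate this inequality. Then $R\le\varepsilon/2$ at some time in $[\tau_1,T]$.

### C.4 Passing to $\theta>0$

Let tildes denote the network with $\theta=0$ and the same Gaussian variables. For each neuron put $D=|\omega-\tilde\omega|+|\beta-\tilde\beta|$, so that $D(0)\le\theta M$. Since $\rho=1$, the map $\nabla\phi_e$ is uniformly Lipschitz. By (5) and Lemma 5(i),

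$$D'\le C(M+\mu|u|)D+C(M+|u|)\,|e-\tilde e|.$$

Grönwall's inequality gives

$$D(\tau)\le C(M+|u|)\,e^{C(M+\mu|u|)}\Big(\theta+\int_0^\tau|e-\tilde e|\Big).$$

Condition (9) is convex, so Lemma 4 holds along the segment from $\omega$ to $\tilde\omega$. Since $\mu\to0$, the prefactor above times an envelope is eventually bounded by a fixed envelope. The first identity in (6) therefore gives, for every balanced $\ell$,

$$|\ell(h-\tilde h)|\le C|\ell|\Big(\theta+\int_0^\tau|e-\tilde e|\Big).\tag{15}$$

Now $|e-\tilde e|\le|P(h-\tilde h)|+|Qe|+|Q\tilde e|$. By Lemma 5(iii), the last two terms have integral $o(1)$ and are $o(1)$ for $\tau\ge\eta^{-1/2}$. Apply (15) on $\mathcal S^\perp$ together with Grönwall's inequality, and then apply it to each $\ell_x$. This yields

$$\max_{x\in\mathcal X}|h(x)-\tilde h(x)|\le C\theta+o(1)\qquad\text{for }\eta^{-1/2}\le\tau\le T.$$

Fix $\theta>0$ so that this is at most $\sqrt\varepsilon/5$ for large $\eta$. By Section C.3, the XOR training error of $h$ then falls to at most $(1/\sqrt2+1/5)^2\varepsilon<\varepsilon$ by time $T$.

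It cannot reach $\varepsilon$ before time $\eta^{-1/2}$. Indeed, the vector equal to $\xi_i\xi_l$ on the XOR examples and zero on the hints lies in $\mathcal S^\perp$, so Lemma 5(ii) keeps the error above $1-o(1)$ until then.

At the first time the XOR training error equals $\varepsilon$, compare $h$ with $\tilde h$, whose XOR training and test errors coincide. We obtain $\mathrm{err}\le(1+2/5)^2\varepsilon\le2\varepsilon$. There are finitely many tasks, so $T$ and $\theta$ can be chosen to serve all of them, and a union bound completes the proof of Theorem 2(b). □
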